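# Few-Shot Classification via Separable Subspaces: Exact Diversity Order and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diversity order of a Kronecker-structured (K-S) model is the exponent at which the misclassification probability vanishes with the noise. It is known when the classifier is given the dictionaries. We determine it when the classifier is given only $K$ noisy labeled samples per class, for every $K$, all dimensions, and tensors of any order. For matrix signals with $n\times n$ coefficient matrices and ambient dimensions at least $2n$, one sample per class gives diversity order $\lceil 2n^2/3\rceil$, and two samples give the full value $n^2$. Unstructured subspaces of the same dimension need about $3n^2/2$ samples to reach this value. We then describe a non-iterative classifier that attains the optimal exponent in every case. Finally, we show that fitting a subspace to each class and choosing the nearest one is far from optimal.

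## I. Introduction

Images, videos and multichannel recordings are often classified by associating a low-dimensional subspace with each class. In the *Kronecker-structured* (K-S) model, this subspace is a tensor product of smaller subspaces, one for each mode of the signal. The model has few parameters, which makes it attractive when labeled data are scarce.

The low-noise performance of subspace classifiers with known class distributions is studied in [1]–[3]. Jindal and Nokleby [4] carried this analysis over to K-S models. For $m_1\times m_2$ signals with $n_1\times n_2$ coefficient matrices, they showed that almost every problem has *diversity order*
$$n_1n_2-[2n_1-m_1]^+[2n_2-m_2]^+ .$$
This never exceeds the diversity order of unstructured subspaces of the same dimension. In their experiments, however, K-S dictionaries outperform unstructured ones on small training sets. An analysis with known dictionaries cannot capture this advantage. We therefore ask: *how much of the diversity order survives when each class is known only through $K$ noisy samples?*

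Earlier work on learned models addresses related questions. Sokolić et al. [5] give sufficient conditions for a fixed mismatched subspace classifier to have no error floor, and Wang [6] proves consistency of the nearest-subspace rule. Training-size tradeoffs for tensor subspaces are examined numerically in [7]. For estimation, there are minimax bounds for K-S dictionaries [8] and sample thresholds for maximum likelihood in matrix and tensor normal models [9], [10]. Gutman [11] studies error exponents with training sequences of growing length. To our knowledge, the optimal low-noise exponent at a fixed training size has not been determined for K-S models.

We give an exact formula for this exponent, together with a classifier that attains it. The classifier represents each mode of the data by an ellipsoid and measures how much the test and training ellipsoids overlap. Its score is a mode-weighted variant of the incremental coding length of Wright et al. [12]. As in the diversity analysis of Zheng and Tse [13], we track singular values on a logarithmic scale. The additional difficulty is that several unfoldings of one tensor, and the relative positions of different samples, must be controlled together.

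Section II defines the problem. Section III gives the diversity order and its consequences. Section IV presents and analyzes the classifier, and compares it with nearest-subspace rules. Section V evaluates the results at the dimensions used in [4].

## II. Problem Definition

### A. Kronecker-structured Signal Model

Fix a tensor order $D\ge1$ and dimensions $1\le n_j\le m_j$ for $1\le j\le D$. Put
$$N=\prod_j n_j,\qquad M=\prod_j m_j,\qquad c_j=m_j-n_j,\qquad t_j=[2n_j-m_j]^+ .$$
There are $L\ge2$ classes. Class $l$ has dictionaries $\mathbf A_l=(A_{l1},\dots,A_{lD})$ with $A_{lj}\in\mathbb R^{m_j\times n_j}$, and its samples have the form
$$Y=\mathbf A_l\cdot X+\sigma Z. \tag{1}$$
Here $\mathbf A_l\cdot X$ multiplies mode $j$ of $X\in\mathbb R^{n_1\times\dots\times n_D}$ by $A_{lj}$, and $X,Z$ have independent standard Gaussian entries. For $D=2$ this is the model $Y=A_{l1}XA_{l2}^T+\sigma Z$ of [4]. For $D=1$ it is the unstructured subspace model.

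A classifier receives a stack $T_l$ of $K\geq1$ samples from each class $l$, and a test sample $Y$ from a uniformly chosen class. All coefficient and noise tensors are independent. The classifier knows $\sigma$ and the dimensions, but not the problem $\mathbf a=(\mathbf A_1,\dots,\mathbf A_L)$. Its misclassification probability $P_e(\mathbf a)$ is taken over both training and test data.

### B. Diversity Order

The *$K$-sample diversity order* is
$$d_K=\sup\{d:\ \text{some classifier has }P_e(\mathbf a)=O(\sigma^d)\text{ as }\sigma\to0\text{ for almost every }\mathbf a\}.$$
The normalization agrees with [4].

Write $\mathcal R(\cdot)$ for the range of a matrix. Call $\mathbf a$ *regular* if every $A_{lj}$ has full column rank and $\dim(\mathcal R(A_{lj})\cap\mathcal R(A_{l'j}))=t_j$ for all $j$ and $l\ne l'$. Almost every problem is regular. Two class subspaces then meet in dimension $\prod_jt_j$, so the known-dictionary benchmark of [4], written for any order, is
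$$d_\infty=N-\prod_j t_j .$$

### C. Subspace Geometry

For a tensor or stack $T$, let $T_{(j)}$ be the matrix whose columns are all its mode-$j$ fibers. We call $\mathcal R(T_{(j)})$ a *mode space*. The dimensions of the mode spaces form the *rank vector* of $T$.

The possible rank vectors of a stack of $K$ coefficient tensors form the set (see [14])
$$\mathcal P_K=\Big\{\mathbf p\in\mathbb Z^D:\ 0\le p_j\le n_j,\ \ p_j\le K\prod_{i\ne j}p_i\ \text{ for all }j\Big\}.$$
A stack with rank vector $\mathbf p$ is specified by its mode spaces and by $K\prod_jp_j$ core entries. Such stacks therefore form a manifold of codimension
$$\kappa_K(\mathbf p)=K\Big(N-\prod_jp_j\Big)-\sum_jp_j(n_j-p_j). \tag{2}$$

Eigenvalues $\lambda_i$ are in decreasing order, and $\lambda_i=0$ beyond the size of the matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $C$ may change from line to line and never depend on $\sigma$.

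## III. Diversity Order

A small example shows where the loss comes from. Take $2\times2$ coefficient matrices, large ambient dimensions, two classes and $K=1$. With probability of order $\sigma^3$, all three coefficient matrices are within $\sigma$ of rank one. Any two rank-one matrices lie in a common $2\times2$ K-S subspace, so either label then explains the data. This suggests $d_1\le3$, although $d_\infty=4$.

In general, call $(\mathbf r,\mathbf p)\in\mathcal P_1\times\mathcal P_K$ *feasible* if $r_j+p_j\le n_j+t_j$ for all $j$. Define
$$f(\mathbf r,\mathbf p)=\kappa_1(\mathbf r)+2\kappa_K(\mathbf p)+\sum_jc_j[r_j+p_j-n_j]^+,\qquad d^*=\min_{\text{feasible}}f(\mathbf r,\mathbf p). \tag{3}$$
The three terms account for a degenerate test sample, two degenerate training stacks, and an accidental overlap of the test sample with the wrong class.

**Theorem 1.** *For all dimensions, all $K\ge1$ and all $L\ge2$, the diversity order is $d_K=d^*$. Moreover, no classifier has $P_e(\mathbf a)=o(\sigma^{d^*})$ for almost every $\mathbf a$.*

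*Proof.* Theorem 2 below gives $d_K\ge d^*$. It remains to prove the last assertion, for which we use a mixture version of Le Cam's two-point method. Fix a minimizer $(\mathbf r,\mathbf p)$ and put $x_j=[r_j+p_j-n_j]^+\le t_j$.

Let $\Theta$ be the Euclidean space of pairs $(\mathbf A_1,\mathbf A_2)$. A *state* consists of such a pair and the $2K+1$ coefficient tensors of $T_1,T_2,Y$. Let $\Xi$ be the space of states. Let $F_h(\xi)$ be the noiseless data produced by the state $\xi$ when the test label is $h\in\{1,2\}$.

**Step 1: Indistinguishable states.** In each mode, suppressing $j$, take a free matrix $U\in\mathbb R^{m\times r}$. For $l=1,2$, take free matrices
$$E_l\in\mathbb R^{r\times x},\quad V_l\in\mathbb R^{m\times(p-x)},\quad G_l\in\mathbb R^{m\times(n-r-p+x)},\quad G_l'\in\mathbb R^{m\times(n-p)},\quad R_l,R_l'\in\mathbb R^{n\times n},$$
and set
$$U_l=[\,UE_l\ \ V_l\,],\qquad A_l^+=[\,U\ \ V_l\ \ G_l\,]R_l,\qquad A_l^-=[\,U_l\ \ G_l'\,]R_l' .$$
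Form a noiseless test sample from the factors $U$ and a free core. Form the noiseless stack of class $l$ from the factors $U_l$ and $K$ free cores. Let $\omega$ collect all free parameters.

Both $\mathcal R(A_l^\pm)$ contain $\mathcal R(U_l)$, and $\mathcal R(A_l^+)$ also contains $\mathcal R(U)$. For generic $\omega$, these data therefore come from a unique state $\xi_1(\omega)$ with dictionaries $(\mathbf A_1^+,\mathbf A_2^-)$ and label 1. They also come from a unique state $\xi_2(\omega)$ with dictionaries $(\mathbf A_1^-,\mathbf A_2^+)$ and label 2. Both maps are rational, and
$$F_1(\xi_1(\omega))=F_2(\xi_2(\omega)). \tag{4}$$

**Step 2: Dimension count.** Fix a regular pair in $\Theta$. Over this pair, the image of $\xi_1$ contains every state whose noiseless mode spaces
$$\mathcal U,\ \mathcal U_1\subseteq\mathcal R(A_1),\qquad \mathcal U_2\subseteq\mathcal R(A_2)$$
have dimensions $r,p,p$ and satisfy $\dim(\mathcal U\cap\mathcal U_l)=x$ for $l=1,2$. This follows by choosing adapted bases.

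To count these triples, first choose an $x$-dimensional subspace $\mathcal I$ of $\mathcal R(A_1)\cap\mathcal R(A_2)$. Then choose $\mathcal U\supseteq\mathcal I$, $\mathcal U_2\supseteq\mathcal I$ and $\mathcal U_1$. A generic $\mathcal U_1$ meets $\mathcal U$ in dimension $x$.

The condition $\mathcal U\cap\mathcal U_2=\mathcal I$ is open, and it can be met. Indeed, since $r+p-x\le n$, there is a $p$-dimensional $\mathcal U'\subseteq\mathcal R(A_1)$ with $\mathcal U\cap\mathcal U'=\mathcal I$. Take for $\mathcal U_2$ its image under an isomorphism $\mathcal R(A_1)\to\mathcal R(A_2)$ that fixes their intersection pointwise.

The triples thus form a set of dimension
$$x(t-x)+(r-x)(n-r)+(p-x)(n-p)+p(n-p)=r(n-r)+2p(n-p)-cx .$$
Here we used that $x>0$ implies $x=r+p-n$ and $t=n-c$. Adding the cores gives dimension $(2K+1)N-d^*$ over each regular pair.

The image of a rational map has dimension equal to the generic rank of its Jacobian [15]. Hence $\xi_1$ has generic rank at least $\dim\Xi-d^*$, and its dictionary component is generically a submersion onto $\Theta$. By symmetry, the same holds for $\xi_2$.

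**Step 3: Averaging.** Draw $\omega$ uniformly from a small ball around a point where these four rank conditions hold. Independently draw $\zeta$ uniformly from the unit ball of $\Xi$, and put $\eta_h=\xi_h(\omega)+\sigma\zeta$.

By the inverse function theorem, some $\dim\Xi-d^*$ coordinates of $\xi_h(\omega)$ have a bounded joint density. So $\xi_h(\omega)$ lies in any given ball of radius $\sigma$ with probability $O(\sigma^{\dim\Xi-d^*})$, and $\eta_h$ has density at most $C\sigma^{-d^*}$. The dictionary component of $\eta_h$ has density at most $C$, since it is a convolution with a bounded density. For $\sigma\le1$, all supports lie in fixed compact sets.

Suppose that $P_e=o(\sigma^{d^*})$ almost everywhere. By Fubini's theorem, we may fix $\mathbf A_3,\dots,\mathbf A_L$ so that this holds almost everywhere on $\Theta$. Let $\varepsilon_h(\xi)$ be the conditional error probability given the state $\xi$ and label $h$. By (4), the Gaussian means $F_1(\eta_1)$ and $F_2(\eta_2)$ differ by $O(\sigma)$. The total variation distance between the two observation laws is therefore bounded away from one, and
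$$\varepsilon_1(\eta_1)+\varepsilon_2(\eta_2)\ge b$$
for a constant $b>0$.

Fix a sequence $\sigma\to0$. Egorov's theorem gives a bounded set $S\subset\Theta$ on which $\sigma^{-d^*}P_e\to0$ uniformly. By the density bound, $S$ can be chosen to contain the dictionary component of each $\eta_h$ with probability at least $1-b/4$. The Gaussian density of the coefficients is bounded below on compact sets, so taking expectations gives
$$b\le \frac b2+C\sigma^{-d^*}\int_SP_e\ \longrightarrow\ \frac b2 .$$
This is a contradiction. ∎

### A. Diversity Order Gap

We now evaluate the gap $d_\infty-d_K$ caused by limited training. The calculations are in Appendix A.

**Corollary 1 (unstructured subspaces).** *For $D=1$,*
$$d_K=\min\{N,\ M-N,\ 2[K-N+1]^+\}.$$

**Corollary 2 (matrix signals).** *Let $D=2$ and $n_1\le n_2$.*

1. *If $m_1\ge2n_1$, then*
$$d_1=n_1n_2-\left\lfloor \frac{([3n_1-n_2]^+)^2}{12}\right\rfloor,\qquad d_K=n_1n_2\quad\text{for all }K\ge2 .$$
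2. *If $m_1<2n_1$ and $K\ge2$, then $d_K=d_\infty$ if and only if*
$$2[Kn_1-n_2+1]^+\ \ge\ n_2-t_2+[t_1-t_2-1]^+ .$$
3. *If $n_1=n_2=n$ and $m_1=m_2=n+c$, then*
$$d_1=\begin{cases}\lceil 2cn-\tfrac32c^2\rceil,&3c\le2n,\\[2pt] \lceil\tfrac23n^2\rceil,&3c\ge2n.\end{cases}$$

**Corollary 3 (any order).** *We always have $d_K\le d_\infty$. Equality holds whenever*
$$(2K-1)N\ge\max\{D,3\}\cdot\max_jn_j^2 .$$

Thus two samples give full diversity for square coefficient matrices, whatever the ambient dimensions. One sample suffices when $D\ge3$ and $n_1=\dots=n_D\ge3$. In contrast, unstructured subspaces have diversity order zero until $K=N$.

## IV. Classification by Ellipsoid Overlap

**Algorithm Description:** For each class $l$ and mode $j$, form
$$P_j=\sigma^2I+Y_{(j)}Y_{(j)}^T,\qquad Q_{lj}=\sigma^2I+T_{l,(j)}T_{l,(j)}^T,\qquad H_{lj}=2\big(P_j^{-1}+Q_{lj}^{-1}\big)^{-1}.$$
Associate with a positive definite matrix $P$ the ellipsoid $\{v:v^TP^{-1}v\le1\}$. The ellipsoid of the harmonic mean $H_{lj}$ is within a factor $\sqrt2$ of the intersection of the test and training ellipsoids. Class $l$ receives the score
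$$S_l=\sum_jc_j\ln\det H_{lj}.$$
Maximizing $S_l$ is the same as minimizing $\sum_jc_j\ln[\det(P_j+Q_{lj})/\det Q_{lj}]$, which is the link to [12].

**Classification Procedure:** Put $\Lambda=\ln(1/\sigma)$.

1. *Confirm* class $l$ if $\lambda_{t_j+1}(H_{lj})>\sigma^2\Lambda^3$ for some $j$. If some class is confirmed, output a confirmed class.
2. Otherwise, *reject* each class $l$ with $\lambda_{n_j+1}(P_j+Q_{lj})>\sigma^2\Lambda^3$ for some $j$.
3. Output a remaining class with the largest score, or any class if none remains.

**Computational Complexity:** Training takes $O(KLM\sum_jm_j)$ operations. Each test sample takes $O(M\sum_jm_j+L\sum_jm_j^3)$ operations. No iterative dictionary fitting is needed.

**Theorem 2.** *For every regular problem $\mathbf a$ and all sufficiently small $\sigma$, this classifier satisfies*
$$P_e(\mathbf a)\le\sigma^{d^*}\ln^C(1/\sigma),$$
*where $C$ depends only on $K$ and the dimensions.*

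*Proof.* Write $u\lesssim v$ if $u\le\Lambda^Cv$ for all small $\sigma$, with $C$ as in the statement. For matrices we use the positive semidefinite order, and $\asymp$ means $\lesssim$ in both directions. Factors depending on $\mathbf a$ or $L$ are absorbed by one power of $\Lambda$. Let the true label be 1.

**Step 1: The error event.** Let $\mathcal G$ be the event that every coefficient tensor $X$ and noise tensor $Z$ has Frobenius norm at most $\Lambda$. Its complement has probability smaller than any power of $\sigma$.

On $\mathcal G$, the quadratic form of $P_j$ is $O(\sigma^2\Lambda^2)$ on unit vectors in $\mathcal R(A_{1j})^\perp$. The same holds for $Q_{lj}$ on $\mathcal R(A_{lj})^\perp$. Hence class 1 is not rejected.

The variational formula for parallel sums [16] states that
$$v^TH_{lj}v=2\min_{v_1+v_2=v}\big(v_1^TP_jv_1+v_2^TQ_{lj}v_2\big).$$
For $l\ne1$, the form of $H_{lj}$ is therefore $O(\sigma^2\Lambda^2)$ on unit vectors in $\mathcal R(A_{1j})^\perp+\mathcal R(A_{lj})^\perp$. This space has codimension $t_j$, so no wrong class is confirmed.

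Consequently, an error on $\mathcal G$ requires a wrong class, say class 2, such that for $l=1,2$ and all $j$,
$$\lambda_{n_j+1}(P_j+Q_{lj})\le\Lambda^{C_0}\sigma^2,\qquad \lambda_{t_j+1}(H_{lj})\le\Lambda^{C_0}\sigma^2,\qquad S_2\ge S_1-C_0\ln\Lambda, \tag{5}$$
with $C_0=3$. By a union bound, it suffices to treat this pair of classes.

**Step 2: An invariant reference model.** In the reference model, the dictionaries $A'_{lj}$, $l=1,2$, are independent uniformly random matrices with orthonormal columns. The test coefficient tensor and the two coefficient stacks are independent and uniform in their unit balls. No noise is added, but the matrices $P_j,Q_{lj}$ keep the term $\sigma^2I$.

Two pairs of subspaces with the same dimensions and the same intersection dimension are linearly equivalent. Thus, almost surely, $A'_{lj}=g_jA_{lj}h_{lj}$ for invertible matrices $g_j,h_{lj}$. With probability at least $1/2$, these matrices and their inverses can be chosen bounded by a constant depending on $\mathbf a$.

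Fix such reference dictionaries, and map each coefficient tensor $X$ of class $l$ to $\Lambda^{-2}\mathbf h_l^{-1}\cdot X$. The new coefficients have joint density $\lesssim1$, and on $\mathcal G$ they lie in the unit balls. The resulting reference signals are the original noiseless signals multiplied by $\Lambda^{-2}\mathbf g$.

On $\mathcal G$, removing the noise changes each regularized Gram matrix by at most a factor $O(\Lambda^2)$ in the semidefinite order. The reference matrices therefore satisfy
$$P_j'\asymp g_jP_jg_j^T,\qquad Q'_{lj}\asymp g_jQ_{lj}g_j^T .$$
These relations pass to sums and harmonic means, so (5) persists with a larger $C_0$. Averaging over the reference dictionaries, it is enough to show that (5) has probability $\lesssim\sigma^{d^*}$ in the reference model. We now work there and drop the primes. The eigenvalues of $P_j,Q_{lj},H_{lj}$ all lie in $[\sigma^2,2]$.

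**Step 3: Spectral profiles.** Let $J=\lfloor\Lambda\rfloor$. The *profile* of a matrix is the nondecreasing function
$$s\longmapsto\#\{i:\lambda_i>e^{-2s}\},\qquad s=1,\dots,J .$$
Let $r_j(s)$, $p_{lj}(s)$ and $x_{lj}(s)$ be the profiles of $P_j$, $Q_{lj}$ and $H_{lj}$. The number of possible collections of profiles is $\lesssim1$.

Lemma 2 in Appendix B bounds the probabilities of the independent profiles $\mathbf r,\mathbf p_1,\mathbf p_2$. Without changing the joint law or these profiles, we may conjugate each $Q_{2j}$ by an independent Haar orthogonal matrix on $\mathbb R^{m_j}$. We may likewise conjugate each $Q_{1j}$ by an independent Haar orthogonal matrix on $\mathcal R(A_{1j})$. On the complement of that space, both $P_j$ and $Q_{1j}$ equal $\sigma^2I$, which contributes to no profile.

Lemma 3 therefore applies in dimension $n_j$ for class 1 and in dimension $m_j$ for class 2. A given collection of profiles has probability at most $C\exp(-\sum_s\phi(s))$, where, suppressing $s$,
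$$\phi=\kappa_1(\mathbf r)+\sum_{l=1}^2\Big[\kappa_K(\mathbf p_l)+\sum_jx_{lj}(n_j-r_j-p_{lj}+x_{lj})\Big]+\sum_jc_jx_{2j}. \tag{6}$$

**Step 4: Almost every level is feasible.** Consider an outcome satisfying (5), and let $B$ be a large constant. Call $s$ *clean* if $e^{-2s}\ge\Lambda^B\sigma^2$ and no $P_j$ or $Q_{lj}$ has an eigenvalue in $(e^{-2s},\Lambda^Be^{-2s}]$. All but $O(\ln\Lambda)$ levels are clean. We claim that at a clean level
$$\mathbf r\in\mathcal P_1,\qquad \mathbf p_l\in\mathcal P_K,\qquad [r_j+p_{lj}-n_j]^+\le x_{lj}\le t_j . \tag{7}$$

Project $T_l$ in every mode onto the leading $p_{lj}$ eigenvectors of $Q_{lj}$. This changes $T_l$ by $O(e^{-s})$, and the result has mode-$j$ rank at most $K\prod_{i\ne j}p_{li}$. But $T_{l,(j)}$ has $p_{lj}$ singular values at least $(\Lambda^B-1)^{1/2}e^{-s}$. Weyl's inequality gives $p_{lj}\le K\prod_{i\ne j}p_{li}$. Since also $p_{lj}\le n_j$, we have $\mathbf p_l\in\mathcal P_K$. The same argument applies to $\mathbf r$.

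The bound $x_{lj}\le t_j$ follows from the second condition in (5).

For the lower bound on $x_{lj}$, suppress the indices and let $\Pi$ project onto the leading $n$ eigenvectors of $P+Q$. The first condition in (5) gives $(I-\Pi)P(I-\Pi)\lesssim\sigma^2(I-\Pi)$. Together with $P\succeq\sigma^2I$, this yields
$$P\asymp\tilde P:=\Pi P\Pi+\sigma^2(I-\Pi),$$
and likewise $Q\asymp\tilde Q$. Hence $\tilde P$ and $\tilde Q$ have $r$ and $p$ eigenvalues, respectively, that are at least $\Lambda^{B-C}e^{-2s}$. The corresponding eigenspaces lie in the $n$-dimensional range of $\Pi$, so they meet in dimension at least $r+p-n$. For unit vectors $v$ in this intersection,
$$v^TH^{-1}v\le\Lambda^{C-B}e^{2s}<e^{2s}$$
when $B$ is large. Thus $x\ge r+p-n$, which proves (7).

**Step 5: Summation.** For an $m\times m$ matrix $H$ with spectrum in $[\sigma^2,2]$ and profile $x$,
$$\ln\det H=2\sum_sx(s)-2mJ+O(1).$$
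The last condition in (5) therefore gives
$$\sum_{s,j}c_jx_{2j}(s)\ge\frac12\sum_{s,j}c_j\big(x_{1j}(s)+x_{2j}(s)\big)-O(\ln\Lambda).$$
Substitute this into (6). At a clean level, (7) shows that both pairs $(\mathbf r,\mathbf p_l)$ are feasible and that the terms $x_{lj}(n_j-r_j-p_{lj}+x_{lj})$ are nonnegative. Each remaining level contributes $O(1)$. Hence
$$\sum_s\phi(s)\ge\sum_{s\text{ clean}}\frac{f(\mathbf r,\mathbf p_1)+f(\mathbf r,\mathbf p_2)}2-O(\ln\Lambda)\ge d^*\Lambda-O(\ln\Lambda).$$
Every collection of profiles compatible with (5) thus has probability $\lesssim\sigma^{d^*}$. Summing over the collections completes the proof. ∎

### A. Comparison with Nearest-Subspace Classification

A common alternative, used for example in [7], fits an $N$-dimensional subspace to each training stack separately and outputs the class whose subspace is nearest to $Y$. Let $D=2$ and $n_1\le n_2\le Kn_1$.

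Call the fitting rule *equivariant* if it commutes with right multiplication of all samples by an orthogonal matrix. Call it *consistent* if, for full-rank dictionaries, the fitted subspace converges in probability to the true one as $\sigma\to0$. The truncated higher-order SVD has both properties.

**Theorem 3.** *Suppose also that $m_2>n_2$. For every equivariant and consistent fitting rule, the nearest-subspace classifier has*
$$P_e(\mathbf a)=\Omega\big(\sigma^{Kn_1-n_2+1}\big)$$
*on a nonempty open set of problems.*

*Proof.* See Appendix C. ∎

Take $n_1=n_2=n\ge2$ and $m_1,m_2\ge2n$. With one sample, such a rule can guarantee diversity order at most 1, against the optimum $\lceil2n^2/3\rceil$. For full diversity it needs at least $n+1$ samples, against two. Theorem 3 does not cover jointly trained methods such as K-SLD$^2$ [4].

## V. Numerical Results

The synthetic dictionary learning experiment in [4] uses $32\times32$ signals with $(n_1,n_2)=(13,17)$ and ten training samples per class. Here $d_\infty=221$. Table I evaluates our formulas at these dimensions; the entries are exponents and do not come from simulation.

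**Table I.** Diversity order as a function of the training size.

| $K$ | 1 | 2 | 10 | 18 | 221 | 331 |
|---|---|---|---|---|---|---|
| K-S model, optimal | 181 | 221 | 221 | 221 | 221 | 221 |
| K-S model, nearest subspace (upper bound) | – | 10 | 114 | 218 | 221 | 221 |
| Unstructured model, optimal | 0 | 0 | 0 | 0 | 2 | 221 |

With known dictionaries, the two models have the same diversity order. With learned dictionaries, the K-S model reaches it with 2 samples per class and the unstructured model with 331. The optimal exponent with one sample also exceeds what nearest-subspace classification can guarantee with ten.

## VI. Conclusion

We determined the diversity order of K-S classification for every training size and gave an explicit classifier that attains it. For square coefficient matrices, two noisy samples per class give the same exponent as exact knowledge of the dictionaries. For cubical coefficient tensors of higher order and side at least three, one sample does. The results hold for fixed dimensions and known noise level. We have not determined whether a logarithmic factor is needed in Theorem 2.

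## Appendix A: Diversity Order Gap

For a feasible pair, write $x_j=[r_j+p_j-n_j]^+$. Note that $c_jy=(n_j-t_j)y$ whenever $0\le y\le t_j$.

**Corollary 1.** Here $r\in\{0,1\}$ and $\kappa_K(p)=(K-p)(N-p)$. The case $r=0$ has minimum $N$. The case $r=1$, $p<N$ has minimum $2[K-N+1]^+$. The case $r=1$, $p=N$ gives $M-N$. It is infeasible only if $K<N$ or $M\ge2N$, and then including $M-N$ does not change the minimum.

**Corollary 3.** For $\mathbf y\in\mathcal P_1$ with $\mathbf y\le\mathbf t$,
$$\kappa_1(\mathbf y)+\sum_jc_jy_j=N-\Big[\prod_jy_j+\sum_jy_j(t_j-y_j)\Big]\ge d_\infty . \tag{8}$$
Indeed, the bracket is the dimension of the set of $t_1\times\dots\times t_D$ tensors with rank vector $\mathbf y$. Equality holds for the generic rank vector of that size. Taking this vector as $\mathbf r$, and the rank vector of a generic stack as $\mathbf p$, gives $d_K\le d_\infty$.

Now take any feasible pair. Put $\mathbf q=\mathbf n-\mathbf r+\mathbf x$, so that $\mathbf p\le\mathbf q\le\mathbf n$, and let
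$$\alpha=N-\prod_jq_j,\qquad\beta=\sum_jq_j(n_j-q_j).$$
Stacks with rank vector at most $\mathbf q$ form a set of dimension at most $K\prod_jq_j+\beta$. Hence $\kappa_K(\mathbf p)\ge K\alpha-\beta$.

Given a tensor with rank vector $\mathbf r$, choose a subspace $\mathcal W_j$ of dimension $r_j-x_j$ in each mode space. Its projection onto $\bigotimes_j\mathcal W_j^\perp$ has rank vector at most $\mathbf x$. The remainder lies in an $\alpha$-dimensional space determined by the $\mathcal W_j$, which depend on $\beta$ parameters. Counting dimensions gives $\kappa_1(\mathbf r)\ge\kappa_1(\mathbf y)-\alpha-\beta$ for some $\mathbf y\in\mathcal P_1$ with $\mathbf y\le\mathbf x$. With (8), this yields
$$f\ge d_\infty+(2K-1)\alpha-3\beta .$$
Finally, let $z_j=q_j/n_j$. The AM–GM inequality and the bound $1-z^D\ge\min\{D,3\}\,z(1-z)$ on $[0,1]$ give
$$\alpha\ge\frac ND\sum_j(1-z_j^D)\ge\frac{3N\beta}{\max\{D,3\}\max_jn_j^2}.$$
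Under the stated condition, it follows that $f\ge d_\infty$.

**Corollary 2 for $K=1$.** Here $\mathbf r=(r,r)$, $\mathbf p=(p,p)$ and $\kappa_1(\mathbf r)=(n_1-r)(n_2-r)$.

In part 1, feasibility means $r+p\le n_1$, so the best choice is $p=n_1-r$. With $w=3n_1-n_2$,
$$f=N-wr+3r^2=N-\frac{w^2}{12}+3\Big(r-\frac w6\Big)^2 .$$
If $w\le0$, take $r=0$. Otherwise take the integer nearest to $w/6$. The last term is then less than one and $f$ is an integer, which gives the formula.

In part 3, let $u=2n-r-p$. Feasibility means $u\ge\min\{c,n\}$. For fixed $u\le n$, the integer minimum of $(n-r)^2+2(n-p)^2$ is $\lceil2u^2/3\rceil$. Values $u>n$ are no better than $u=n$. So
$$d_1=\min_{\min\{c,n\}\le u\le n}\Big\lceil\tfrac23u^2+2c(n-u)\Big\rceil .$$
The minimum is at $u=\min\{n,\lfloor3c/2\rfloor\}$ and has the stated value.

**Corollary 2 for $K\ge2$.** If $p_1<n_1$, replace $(r,p_1,p_2)$ by $([r-1]^+,\,p_1+1,\,\min\{p_2+1,n_2\})$. This preserves feasibility and increases no $x_j$. It increases $\kappa_1$ by less than $n_1+n_2$. It decreases $\kappa_K$ by
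$$(K-2)(p_1+p_2+1)+n_1+n_2\quad\text{if }p_2<n_2,\qquad Kn_2+n_1-2p_1-1\quad\text{if }p_2=n_2 .$$
Both amounts exceed $n_2$, so $f$ decreases. Every minimizer therefore has $p_1=n_1$.

Put $v=n_2-p_2$ and $\delta=Kn_1-n_2$. Then $r\le t_1$, $v\ge\max\{0,-\delta,r-t_2\}$, and
$$f-d_\infty=(r-t_1)(r-t_2)+2v(\delta+v)-(n_2-t_2)\min\{r,v\}. \tag{9}$$
If $t_1=0$, then $r=0$ and (9) is nonnegative. This completes part 1.

For part 2, let $\tau=n_2-t_2+[t_1-t_2-1]^+$. The constraints imply
$$(r-t_1)(r-t_2)\ge-v[t_1-t_2-1]^+,\qquad v(\delta+v)\ge v[\delta+1]^+ .$$
Thus (9) is at least $v(2[\delta+1]^+-\tau)$, which proves sufficiency. Conversely, suppose that $2[\delta+1]^+<\tau$, which forces $n_2\ge2$. The choice $r=\min\{t_1,t_2+1\}$, $v=\max\{1,-\delta\}$ is then feasible, and it makes (9) at most $2[\delta+1]^+-\tau<0$. ∎

## Appendix B: Intersection of Random Ellipsoids

For a profile $x$ in dimension $m$, define
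$$\gamma_i(x)=\#\{s:x(s)<i\},\qquad\Gamma_x=\operatorname{diag}\big(e^{-\gamma_1(x)},\dots,e^{-\gamma_m(x)}\big).$$
A symmetric matrix $H$ with spectrum in $[\sigma^2,2]$, profile $x$ and ordered eigenvector matrix $V$ satisfies
$$e^{-2}\,V\Gamma_x^2V^T\preceq H\preceq2\,V\Gamma_x^2V^T. \tag{10}$$
Since $\gamma_i(x)<s$ exactly when $i\le x(s)$, any two profiles satisfy
$$\sum_{i,k}[\gamma_i(r)-\gamma_k(x)]^+=\sum_sx(s)\,(m-r(s)). \tag{11}$$
Below we suppress the argument $s$. All constants are independent of the profiles.

**Lemma 1.** *Let $W$ be a Haar orthogonal $m\times m$ matrix. For each fixed $b>0$,*
$$\Pr\big(\|\Gamma_r^{-1}W\Gamma_x\|\le b\big)\le Ce^{-\sum_sx(m-r)},\qquad \Pr\big(\|\Gamma_x^{-1}W\Gamma_x\|\le2\big)\ge C^{-1}e^{-\sum_sx(m-x)} .$$

*Proof.* Write a standard Gaussian matrix as $G=WR$, with $R$ upper triangular and independent of $W$. The diagonal of $\Gamma_x$ is nonincreasing, so $\|\Gamma_x^{-1}R\Gamma_x\|\le\|R\|_F$. The event $\|R\|_F\le1$ has constant positive probability. Together with the first event, it forces
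$$|G_{ik}|\le b\,e^{\gamma_k(x)-\gamma_i(r)}\quad\text{for all }i,k.$$
Independence of the entries and (11) give the first bound.

For the second bound, consider skew-symmetric matrices $S$ with $|S_{ik}|\le\epsilon\,e^{-|\gamma_i(x)-\gamma_k(x)|}$. For a small constant $\epsilon$,
$$\|\Gamma_x^{-1}e^S\Gamma_x\|\le\exp\|\Gamma_x^{-1}S\Gamma_x\|\le e^{m\epsilon}\le2 .$$
Haar measure is comparable to Lebesgue measure in exponential coordinates near the identity. By (11), this box has the required volume. ∎

**Lemma 2.** *Let $X$ be uniform in the unit ball of stacks of $K$ coefficient tensors. The probability that $\sigma^2I+X_{(j)}X_{(j)}^T$ has profile $p_j$ for every $j$ is at most $C\exp(-\sum_s\kappa_K(\mathbf p))$.*

*Proof.* On this event, (10) gives orthogonal matrices $V_j$ with $\|\Gamma_{p_j}^{-1}V_j^TX_{(j)}\|\le\sqrt2$. Draw independent Haar matrices $W_j$. By Lemma 1, with conditional probability at least
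$$C^{-1}\exp\Big(-\sum_{s,j}p_j(n_j-p_j)\Big),$$
we have $\|\Gamma_{p_j}^{-1}W_j^TV_j\Gamma_{p_j}\|\le2$ for all $j$. In that case $\|\Gamma_{p_j}^{-1}W_j^TX_{(j)}\|\le3$ for all $j$.

The rotated stack $X'=(W_1^T,\dots,W_D^T)\cdot X$ then satisfies
$$|X'_{i_1\dots i_D,k}|\le3\exp\Big(-\max_j\gamma_{i_j}(p_j)\Big)$$
in every entry. Unconditionally, $X'$ is uniform in the unit ball, and
$$\sum_{i_1,\dots,i_D}\max_j\gamma_{i_j}(p_j)=\sum_s\Big(N-\prod_jp_j\Big).$$
So $X'$ lies in this box with probability at most $C\exp(-K\sum_s(N-\prod_jp_j))$. Dividing by the conditional probability proves the claim. ∎

**Lemma 3.** *Let $P,Q$ be fixed symmetric $m\times m$ matrices with spectra in $[\sigma^2,2]$ and profiles $r,p$. For a Haar orthogonal matrix $O$, the harmonic mean $H$ of $P$ and $OQO^T$ has profile $x$ with probability at most*
$$C\exp\Big(-\sum_sx\,(m-r-p+x)\Big).$$

*Proof.* We have $H\preceq2P$ and $H\preceq2OQO^T$. If $H$ has profile $x$, then (10) gives an orthogonal $V$ with
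$$\|P^{-1/2}V\Gamma_x\|\le4,\qquad\|Q^{-1/2}O^TV\Gamma_x\|\le4 .$$
Draw an independent Haar matrix $W$. By Lemma 1, $\|\Gamma_x^{-1}V^TW\Gamma_x\|\le2$ with conditional probability at least $C^{-1}e^{-\sum_sx(m-x)}$. In that case
$$\|P^{-1/2}W\Gamma_x\|\le8,\qquad\|Q^{-1/2}O^TW\Gamma_x\|\le8 .$$
Unconditionally, $W$ and $O^TW$ are independent Haar matrices. By (10) and Lemma 1, these two inequalities hold together with probability at most $Ce^{-\sum_sx(2m-r-p)}$. Dividing proves the claim. ∎

## Appendix C: Proof of Theorem 3

Let $\Pi_l$ and $\hat\Pi_l$ be the orthogonal projectors onto the true and fitted subspaces of class $l$. Consider the nonempty open set of regular problems with $\|\Pi_1-\Pi_2\|<1/8$.

Let $X_1,\dots,X_K$ be the training coefficients of class 1. In the $n_2\times Kn_1$ Gaussian matrix $[X_1^T\ \cdots\ X_K^T]$, the distance from the last row to the span of the others has a chi distribution with $Kn_1-n_2+1$ degrees of freedom. So with probability $\Omega(\sigma^{Kn_1-n_2+1})$, there is a unit vector $u$ with $\|X_ku\|\le\sigma$ for all $k$. Condition on such coefficients.

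Choose a unit vector $w\in\mathcal R(A_{12})$ with $A_{12}^Tw$ parallel to $u$, and a unit vector $w'\perp\mathcal R(A_{12})$. Let $R$ be the reflection exchanging $w$ and $w'$. Right multiplication by $R$ moves the noiseless training samples by $O(\sigma)$. The total variation distance between the conditional laws of $T_1$ and $T_1R$ is therefore at most $1-b$, for a constant $b>0$.

The same reflection carries $\Pi_1$ to a projector at distance one from $\Pi_1$. Let $\pi$ be the conditional probability that $\|\hat\Pi_1-\Pi_1\|<1/2$. By equivariance, the fit to $T_1R$ is within $1/2$ of the reflected projector with probability $\pi$. Hence $2\pi-1\le1-b$, and $\|\hat\Pi_1-\Pi_1\|\ge1/2$ with conditional probability at least $b/2$.

On that event, since the two subspaces have equal dimension, some unit vector $y$ in the range of $\Pi_1$ is at distance at least $1/2$ from the range of $\hat\Pi_1$. A normalized test sample from class 1 lies within $1/16$ of $y$ with probability bounded below, uniformly in $y$. Independently, consistency gives $\|\hat\Pi_2-\Pi_2\|\le1/16$ with probability tending to one. The relative residual is then at least $7/16$ for class 1 and at most $1/4$ for class 2, so the sample is misclassified. ∎
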